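\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\rr}{\mathbf r}
\newcommand{\B}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Efficiency in the Estimation of\\ Linear Functionals of Principal Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a linear functional of an eigenvector of a covariance operator from $n$ i.i.d.\ centered Gaussian observations in a separable Hilbert space. Koltchinskii, L\"offler and Nickl proved that a split-sample estimator is asymptotically normal and efficient whenever the effective rank is $o(n)$. We give a short proof of their theorem for the same estimator and under the same assumptions, including the convergence of risks for losses of exponential growth. A reflection shows that the bias correction is exact at the level of means. Each error term is then an inner product of two Lipschitz functions of the data, and one concentration lemma controls them all. We also give a short proof of the matching minimax lower bound.
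\end{abstract}

\section{Introduction}

Principal component analysis estimates the eigenvectors $\theta_r$ of a covariance operator $\Sigma$ by those of the sample covariance. When $\Sigma$ is fixed, the sample eigenvectors are asymptotically normal around their targets \cite{And,DPR}. In high dimensions they can be strongly biased, as is well known for the spiked covariance model \cite{Joh,Paul}.

Koltchinskii and Lounici \cite{KL16,KL17a,KL17b} developed a dimension-free theory in terms of the effective rank $\rr(\Sigma)=\operatorname{tr}(\Sigma)/\|\Sigma\|$. They found that the bias of a sample eigenvector is essentially a scalar factor, which can be estimated by splitting the sample. Building on this, Koltchinskii, L\"offler and Nickl \cite[Theorem 3.3]{KLN} constructed an estimator of $\ip{\theta_r}{u}$ that is asymptotically normal and efficient throughout the range $\rr(\Sigma)=o(n)$. Their proof starts from the resolvent expansion of the empirical spectral projection. It imports two theorems from \cite{KL16}: a concentration inequality for the remainder of that expansion, and an approximate representation of the bias. A chain of lemmas then transfers these bounds from projections to eigenvectors, to inner products of eigenvectors, and finally to the estimator.

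Later work treats other estimators or other questions. The jackknife method of \cite{Kol} covers general smooth functionals when $\rr(\Sigma)\lesssim n^\alpha$, $\alpha<1$. For spiked models, corrections that need no sample splitting are studied in \cite{LCPC,Agt}. A Schur complement analysis of spectral gaps and principal angles for $\rr(\Sigma)=o(n)$ is given in \cite{DLH}. We know of no proof of the theorem of \cite{KLN} other than the original one.

In this paper we prove that theorem directly, using no result of \cite{KLN} or \cite{KL16}. The estimator has the form $Y_0\sqrt{Y_2}/Y_1$ for three inner products $Y_0,Y_1,Y_2$, and the proof rests on two observations. First, after conditioning on an event of overwhelming probability, a reflection symmetry gives the exact identity
\[
\E Y_0\,\sqrt{\E Y_2}\,/\,\E Y_1=\ip{\theta_r}{u}.
\]
So there is no bias remainder to bound. Second, apart from constants and one linear term, each $Y_i$ is exactly an inner product of two small Lipschitz functions of the data. By polarization, it suffices to apply Gaussian concentration to a norm and then square. No contour integrals, perturbation series or derivatives of eigenvectors appear. The outside tools are Weyl's inequality, Gaussian concentration and the standard operator norm bound for the sample covariance, all of which also underlie the original proof.

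Several ingredients have precedents. The estimator is that of \cite{KLN}, and the plan of separating a linear term from a concentrated remainder comes from \cite{KL16}. Sign symmetry was used by Fan, Wang, Wang and Zhu \cite[Theorem 2]{FWWZ}, and independently by Chen et al.\ as cited there, to show that the mean of an empirical spectral projection has the eigenvectors of $\Sigma$. Our Lipschitz bound for eigenvectors is the Davis--Kahan argument \cite{DK}, and passing between the concentration of a norm and of its square is a standard device (see \cite[Section 3.1]{Ver}). What we add is the reduction of the whole theorem to these elementary facts. For the lower bound we use van Trees' inequality, as in \cite{KLN}, but along a curve of rotations of $\Sigma$, which removes the need for perturbation bounds. Wahl \cite{Wahl} used inequalities of van Trees type on the rotation group for the estimation of eigenspaces.

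\section{Preliminaries}

\subsection{Notation and conventions}

Throughout, $\HH$ is a real separable Hilbert space and $(u\otimes v)w=\ip{v}{w}u$. The operator, Hilbert--Schmidt and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. A covariance operator is a self-adjoint, positive semidefinite operator of finite trace. The sign $\lesssim$ hides only numerical constants.

For a real random variable $\xi$ and $\alpha=1,2$, put $\|\xi\|_{\psi_\alpha}=\sup_{p\ge1}p^{-1/\alpha}(\E|\xi|^p)^{1/p}$. Centering $\xi$ at most doubles these norms, and so does conditioning on an event of probability at least $1/2$. The definition and the exponential series give
\begin{equation}\label{psi}
\|\xi\|_{\psi_1}\le\|\xi\|_{\psi_2},\qquad
\|\xi^2\|_{\psi_1}\le2\|\xi\|_{\psi_2}^2,\qquad
\E e^{|\xi|}\le2\ \text{ if }\ \|\xi\|_{\psi_1}\le\frac1{2e}.
\end{equation}

\subsection{Concentration and bounds on sample covariance}

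Let $Y$ be a centered Gaussian vector in a separable Hilbert space, with covariance of operator norm at most $1$. The Gaussian concentration inequality states that, for every real $\Lambda$-Lipschitz function $f$,
\begin{equation}\label{gauss}
\|f(Y)-\E f(Y)\|_{\psi_2}\lesssim\Lambda .
\end{equation}
See \cite[Theorem 5.6]{BLM} for finite dimensions. The general case follows by truncating the expansion of $Y$ in an eigenbasis of its covariance.

Let $X_1,X_2,\dots$ be i.i.d.\ $N(0,\Sigma)$ in $\HH$, and let $\hat\Sigma_N=N^{-1}\sum_{i\le N}X_i\otimes X_i$. By \cite{KL17a} (see also \cite[Section 9.2]{Ver}), there is a numerical constant $K\ge1$ such that, whenever $\rr(\Sigma)\le t\le N$,
\begin{equation}\label{cov}
\E\|\hat\Sigma_N-\Sigma\|\le K\|\Sigma\|\sqrt{\frac{\rr(\Sigma)}N},\qquad
\PP\Bigl\{\|\hat\Sigma_N-\Sigma\|>K\|\Sigma\|\sqrt{\frac tN}\Bigr\}\le e^{-t}.
\end{equation}

\subsection{Eigenvalues and spectral clusters}

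For a covariance operator $S$, let $\lambda_1(S)\ge\lambda_2(S)\ge\dots$ be its eigenvalues, listed with multiplicity and completed by zeros if necessary. Weyl's inequality says that
\begin{equation}\label{weyl}
|\lambda_j(S)-\lambda_j(S')|\le\|S-S'\|\quad\text{for all }j.
\end{equation}
Cutting the spectrum of $S$ at every gap of length at least $\delta$ divides it into \emph{$\delta$-clusters}, which we number from the top.

Let $\mu_1>\mu_2>\dots$ be the distinct positive eigenvalues of $\Sigma$, with spectral projections $P_1,P_2,\dots$. Let $g_s$ be the distance from $\mu_s$ to the rest of the spectrum, and put $\bar g_r=\min_{s\le r}g_s$. Suppose that $\mu_r$ is simple, with unit eigenvector $\theta_r=\theta_r(\Sigma)$. Let $C_r$ be the self-adjoint operator that inverts $\mu_rI-\Sigma$ on $\theta_r^\perp$ and vanishes on $\theta_r$. Then $\|C_r\|\le1/g_r$, and for all $u\in\HH$,
\begin{equation}\label{C}
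(\mu_rI-\Sigma)C_ru=u-\ip{\theta_r}{u}\theta_r,\qquad \ip{C_ru}{\theta_r}=0 .
\end{equation}

\section{Main Results}

Fix $r\ge1$, $u\in\HH$, $a>1$ and $\sigma_0>0$. We wish to estimate $\ip{\theta_r}{u}$ from $X_1,\dots,X_n$. Put $\sigma_r^2(\Sigma;u)=\mu_r\ip{\Sigma C_ru}{C_ru}$ and, for $\mathfrak r>1$,
\[
\mathcal S(\mathfrak r)=\bigl\{\Sigma:\ \mu_r\text{ is simple},\ \ \rr(\Sigma)\le\mathfrak r,\ \ \|\Sigma\|\le a\bar g_r,\ \ \sigma_r(\Sigma;u)\ge\sigma_0\bigr\}.
\]
This is the class $\mathcal S^{(r)}(\mathfrak r,a,\sigma_0,u)$ of \cite{KLN}. Define $\mathring{\mathcal S}(\mathfrak r)$ in the same way with strict inequalities. The first statement identifies $\sigma_r^2(\Sigma;u)$ as the best possible variance.

\begin{thm}[{\cite[Theorem 3.2]{KLN}}]\label{lower}
Let $\Sigma_0\in\mathring{\mathcal S}(\mathfrak r)$, and choose signs so that $\ip{\theta_r(\Sigma)}{\theta_r(\Sigma_0)}\ge0$. For every $\eta>0$,
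\[
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\Sigma\in\mathring{\mathcal S}(\mathfrak r),\ \|\Sigma-\Sigma_0\|_1\le\eta}
\frac{n\,\E_\Sigma\bigl(T_n-\ip{\theta_r(\Sigma)}{u}\bigr)^2}{\sigma_r^2(\Sigma;u)}\ge1,
\]
where $T_n$ ranges over all estimators. In particular, the bound holds with the supremum taken over all of $\mathring{\mathcal S}(\mathfrak r)$.
\end{thm}

We now recall the estimator of \cite{KLN}. Fix $\tau\in(0,\frac1{4a})$. For $m<n/3$, divide the observations into blocks of sizes $n'=n-2m$, $m$ and $m$, with sample covariances $\hat\Sigma^{(1)},\hat\Sigma^{(2)},\hat\Sigma^{(3)}$. Let $\hat\theta^{(j)}$ be a unit vector in the spectral subspace of the $r$-th $\tau\|\hat\Sigma^{(j)}\|$-cluster of $\hat\Sigma^{(j)}$. Eigenvectors are identifiable only up to sign, and we adopt the convention of \cite{KLN} that $\ip{\hat\theta^{(j)}}{\theta_r}\ge0$. Set
\[
\check d_r=\frac{\ip{\hat\theta^{(1)}}{\hat\theta^{(2)}}}{\ip{\hat\theta^{(2)}}{\hat\theta^{(3)}}^{1/2}},\qquad
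\check\theta_r=\frac{\hat\theta^{(1)}}{\max(\check d_r,1/2)} .
\]
Where these formulas are undefined, $\check\theta_r$ may be any measurable choice of norm at most $2$. Thus $\|\check\theta_r\|\le2$ always.

\begin{assumption}\label{loss}
The loss $\ell:\R\to\R_+$ is continuous, and $\ell(x)\le c_1e^{c_2|x|}$ for some $c_1,c_2>0$.
\end{assumption}

The losses allowed in \cite{KLN} obey the same growth bound and are convex on $\R$, so they satisfy this assumption. The main theorem is the following, where $Z$ is standard normal with distribution function $\Phi$.

\begin{thm}[{\cite[Theorem 3.3]{KLN}}]\label{main}
Let $1<\mathfrak r_n=o(n)$, and let $m=m_n$ satisfy $m_n=o(n)$ and $n\mathfrak r_n=o(m_n^2)$. Put
\[
V_n=\frac{\sqrt n\,\ip{\check\theta_r-\theta_r(\Sigma)}{u}}{\sigma_r(\Sigma;u)} .
\]
Then, as $n\to\infty$,
\[
\sup_{\Sigma\in\mathcal S(\mathfrak r_n)}\ \sup_{x\in\R}\bigl|\PP_\Sigma\{V_n\le x\}-\Phi(x)\bigr|\to0,
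\]
and, for every loss satisfying Assumption \ref{loss},
\[
\sup_{\Sigma\in\mathcal S(\mathfrak r_n)}\bigl|\E_\Sigma\ell(V_n)-\E\ell(Z)\bigr|\to0 .
\]
\end{thm}

\begin{remark}
The theorem is derived from a non-asymptotic expansion, Lemma \ref{expansion}. Its remainder has order $a^2\|u\|\sqrt{\rr(\Sigma)}/m$, the same as in \cite[Lemma 5.2]{KLN}.
\end{remark}

We prove Theorem \ref{main} in Section \ref{secmain} and, independently, Theorem \ref{lower} in Section \ref{seclower}.

\section{Proof of Theorem \ref{main}}\label{secmain}

Rescaling the data changes neither $V_n$ nor the class, so we assume $\|\Sigma\|=1$. We drop the index $r$ from $\theta_r$, $\mu_r$ and $C_r$. Then $\bar g_r\ge1/a$ and $\|C\|\le a$. Let $\B$ be the set of covariance operators $S$ with $\|S-\Sigma\|\le\tau/4$. Write $\lambda(S)=\lambda_k(S)$, where $k$ is the index for which $\lambda_k(\Sigma)=\mu$.

The first lemma is deterministic and contains all the perturbation theory we need.

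\begin{lemma}\label{det}
For $S\in\B$, the eigenvalue $\lambda(S)$ is simple and is the only point of the $r$-th $\tau\|S\|$-cluster of $S$. Let $\theta(S)$ be its unit eigenvector with $\ip{\theta(S)}{\theta}\ge0$. For all $S,S'\in\B$,
\begin{equation}\label{lip}
\ip{\theta(S)}{\theta(S')}\ge\tfrac12,\qquad \|\theta(S)-\theta(S')\|\le4a\|S-S'\| .
\end{equation}
Moreover, there is a $4a\|u\|$-Lipschitz map $w:\B\to\HH$ with $w(\Sigma)=0$ such that
\begin{equation}\label{exact}
\ip{\theta(S)-\theta}{u}=\ip{S\theta}{Cu}+\ip{\theta(S)-\theta}{w(S)} .
\end{equation}
\end{lemma}

\begin{proof}
For $s\le r$, consider the group of eigenvalues $\lambda_j(S)$ with $\lambda_j(\Sigma)=\mu_s$. By \eqref{weyl}, it has diameter at most $\tau/2$, and its distance from the other eigenvalues is at least $1/a-\tau/2\ge\frac7{8a}$. Since $\tau/2<\tau\|S\|<\frac7{8a}$, these groups are the first $r$ clusters. This proves the first assertion.

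The eigenvalue equation for $S'$ can be written as
\begin{equation}\label{eig}
(\lambda(S)I-S)\,\theta(S')=\bigl[S'-S-(\lambda(S')-\lambda(S))I\bigr]\theta(S').
\end{equation}
Let $\phi$ be the angle between $\theta(S)$ and $\theta(S')$. The left side has norm at least $\frac7{8a}\sin\phi$, and the right side has norm at most $2\|S-S'\|$. Hence $\sin\phi\le3a\|S-S'\|$. For $S'=\Sigma$ this bound is below $1/2$, so every $\theta(S)$ lies within angle $\pi/6$ of $\theta$. Therefore $\phi\le\pi/3$ for every pair, and $\|\theta(S)-\theta(S')\|=\sin\phi/\cos(\phi/2)\le\frac43\sin\phi$. This gives \eqref{lip}.

Finally, put $h=\theta(S)-\theta$ and $D=S-\Sigma-(\lambda(S)-\mu)I$. Applied to the pair $(\Sigma,S)$, equation \eqref{eig} reads $(\mu I-\Sigma)h=D\theta+Dh$. Take the inner product with $Cu$ and use \eqref{C}:
\[
\ip hu-\ip{\theta}{u}\ip h\theta=\ip{S\theta}{Cu}+\ip h{DCu}.
\]
Since $\theta$ and $\theta+h$ are unit vectors, $\ip h\theta=-\frac12\|h\|^2$. Thus \eqref{exact} holds with $w(S)=DCu-\frac12\ip\theta u h$. Both summands vanish at $S=\Sigma$ and are $2a\|u\|$-Lipschitz, by \eqref{weyl} and \eqref{lip}.
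\end{proof}

Put $c_0=(4K)^{-2}$, and assume from now on that $2\rr(\Sigma)\le c_0\tau^2m$. In the setting of the theorem this holds for all large $n$, because $\mathfrak r_n/m_n\le n\mathfrak r_n/m_n^2\to0$. Let $\Omega\subset\HH^n$ be the event that all three $\hat\Sigma^{(j)}$ lie in $\B$. We write $\PP_\Omega$, $\E_\Omega$ and $\|\cdot\|_{\psi_\alpha,\Omega}$ for probabilities, means and norms conditional on $\Omega$. Applying \eqref{cov} to each block, with $t=c_0\tau^2N$, gives
\begin{equation}\label{good}
\PP(\Omega^c)\le3e^{-c_0\tau^2m}\le\tfrac12,\qquad
\E_\Omega\max_j\|\hat\Sigma^{(j)}-\Sigma\|\lesssim\sqrt{\rr(\Sigma)/m}.
\end{equation}
On $\Omega$ we have $\hat\theta^{(j)}=\theta(\hat\Sigma^{(j)})$. Since $\Omega$ is a product event, the three blocks remain independent under $\PP_\Omega$, and the last two have the same law. Denote the linear term of \eqref{exact} for the first block by
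\[
L=\ip{\hat\Sigma^{(1)}\theta}{Cu}=\frac1{n'}\sum_{i=1}^{n'}\ip{X_i}{\theta}\ip{X_i}{Cu}.
\]

The next lemma takes the place of a bias analysis.

\begin{lemma}\label{sym}
We have $\E_\Omega L=0$ and $\E_\Omega\hat\theta^{(j)}=\beta_j\theta$, where $\beta_j\in[\frac12,1]$ and $\beta_2=\beta_3$.
\end{lemma}

\begin{proof}
The reflection $U=2\theta\otimes\theta-I$ is orthogonal and commutes with $\Sigma$. Replacing every $X_i$ by $UX_i$ therefore preserves $\PP$ and $\Omega$, and hence $\PP_\Omega$. It turns $L$ into $-L$, because $U\theta=\theta$ and $UCu=-Cu$. It turns $\hat\theta^{(j)}$ into $U\hat\theta^{(j)}$, because $\theta(USU)=U\theta(S)$. So $\E_\Omega\hat\theta^{(j)}$ is fixed by $U$, that is, it is a multiple of $\theta$. The multiple is $\E_\Omega\ip{\hat\theta^{(j)}}{\theta}$, which lies in $[\frac12,1]$ by \eqref{lip} and is the same for $j=2,3$.
\end{proof}

The following lemma controls all the error terms. We give $\B^3$ the metric $\max_j\|S_j-S_j'\|$.

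\begin{lemma}\label{prod}
Let $F,G:\B^3\to\HH$ be Lipschitz with constants $\Lambda_F,\Lambda_G$, and suppose that both vanish at $(\Sigma,\Sigma,\Sigma)$. Let $\xi$ be the value of $\ip FG$ at $(\hat\Sigma^{(1)},\hat\Sigma^{(2)},\hat\Sigma^{(3)})$. Then
\[
\|\xi-\E_\Omega\xi\|_{\psi_1,\Omega}\lesssim\Lambda_F\Lambda_G\frac{\sqrt{\rr(\Sigma)}}m .
\]
\end{lemma}

\begin{proof}
By scaling, assume $\Lambda_F=\Lambda_G=1$. Since $\ip FG=\|\frac{F+G}2\|^2-\|\frac{F-G}2\|^2$, we may also assume $F=G$. Then $\xi=f^2$, where $f=\|F(\hat\Sigma^{(1)},\hat\Sigma^{(2)},\hat\Sigma^{(3)})\|$ is a function on $\Omega$.

The sample covariance of a block $x\in\HH^N$ is $A_xA_x^*$, where $A_x:\R^N\to\HH$ has columns $x_i/\sqrt N$. If it lies in $\B$, then $\|A_x\|\le\sqrt2$. For two such blocks,
\[
\|A_xA_x^*-A_yA_y^*\|\le(\|A_x\|+\|A_y\|)\,\|A_x-A_y\|_2\le3\|x-y\|/\sqrt N .
\]
All blocks have size at least $m$, so $f$ is Lipschitz on $\Omega$ with constant $\Lambda=3/\sqrt m$. The formula $\inf_{y\in\Omega}\{f(y)+\Lambda\|x-y\|\}$ extends $f$ to $\HH^n$ with the same constant. Apply \eqref{gauss} to the extension, condition on $\Omega$, and center. With $M=\E_\Omega f$, this gives
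\[
\|f-M\|_{\psi_2,\Omega}\lesssim m^{-1/2}.
\]
Also $0\le f\le\max_j\|\hat\Sigma^{(j)}-\Sigma\|$, so $M\lesssim\sqrt{\rr(\Sigma)/m}$ by \eqref{good}. From the identity $f^2-M^2=(f-M)^2+2M(f-M)$ and \eqref{psi},
\[
\|f^2-M^2\|_{\psi_1,\Omega}\lesssim\frac1m+\frac M{\sqrt m}\lesssim\frac{\sqrt{\rr(\Sigma)}}m .
\]
Centering $f^2-M^2$ finishes the proof.
\end{proof}

\begin{lemma}\label{expansion}
On $\Omega$ we have $\ip{\check\theta_r-\theta}{u}=L/\beta_1+R$, where
\[
\|R\|_{\psi_1,\Omega}\lesssim a^2\|u\|\frac{\sqrt{\rr(\Sigma)}}m
\qquad\text{and}\qquad
0\le1-\beta_1\lesssim a\sqrt{\frac{\rr(\Sigma)}m}.
\]
\end{lemma}

\begin{proof}
The second bound follows from $1-\beta_1\le\E_\Omega\|\hat\theta^{(1)}-\theta\|$, \eqref{lip} and \eqref{good}. For the first, put $Q=\ip{\hat\theta^{(1)}-\theta}{w(\hat\Sigma^{(1)})}$, and let a bar denote the mean under $\PP_\Omega$. By \eqref{exact}, Lemma \ref{sym} and independence,
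\begin{align*}
Y_0&:=\ip{\hat\theta^{(1)}}{u}=\ip\theta u+L+Q, & \bar Y_0&=\beta_1\ip\theta u,\\
Y_1&:=\ip{\hat\theta^{(1)}}{\hat\theta^{(2)}}=1-\tfrac12\|\hat\theta^{(1)}-\hat\theta^{(2)}\|^2, & \bar Y_1&=\beta_1\beta_2,\\
Y_2&:=\ip{\hat\theta^{(2)}}{\hat\theta^{(3)}}=1-\tfrac12\|\hat\theta^{(2)}-\hat\theta^{(3)}\|^2, & \bar Y_2&=\beta_2^2 .
\end{align*}
By \eqref{lip}, $Y_1$ and $Y_2$ lie in $[\frac12,1]$, and hence so do their means. In particular $\check d_r\ge\frac12$, so that $\ip{\check\theta_r}{u}=Y_0\,\varphi(Y_1,Y_2)$ with $\varphi(y,z)=\sqrt z/y$. Since $\varphi(\bar Y_1,\bar Y_2)=1/\beta_1$,
\[
\ip{\check\theta_r-\theta}{u}=\frac{Y_0-\bar Y_0}{\beta_1}+Y_0\bigl[\varphi(Y_1,Y_2)-\varphi(\bar Y_1,\bar Y_2)\bigr].
\]
Here $Y_0-\bar Y_0=L+Q-\bar Q$ and $|Y_0|\le\|u\|$, and $\varphi$ is Lipschitz on $[\frac12,1]^2$. Therefore
\[
|R|\lesssim|Q-\bar Q|+\|u\|\,|Y_1-\bar Y_1|+\|u\|\,|Y_2-\bar Y_2| .
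\]
Now apply Lemma \ref{prod} to each term. For $Q$, take $F=\theta(S_1)-\theta$ and $G=w(S_1)$, with Lipschitz constants $4a$ and $4a\|u\|$. For $Y_j$, $j=1,2$, take $F=G=\theta(S_j)-\theta(S_{j+1})$, with Lipschitz constant $8a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It suffices to prove both limits along an arbitrary sequence $\Sigma=\Sigma_n\in\mathcal S(\mathfrak r_n)$. The jointly Gaussian variables $\ip{X_i}{\theta}$ and $\ip{X_i}{Cu}$ are uncorrelated, with variances $\mu$ and $\ip{\Sigma Cu}{Cu}$. Hence
\[
W_n:=\frac{\sqrt{n'}\,L}{\sigma_r(\Sigma;u)}=\frac1{\sqrt{n'}}\sum_{i=1}^{n'}Z_iZ_i'
\]
for independent standard normal variables $Z_i,Z_i'$. For each fixed $s\in\R$ and $n'>s^2$,
\begin{equation}\label{mgf}
\E e^{sW_n}=(1-s^2/n')^{-n'/2}\longrightarrow e^{s^2/2}.
\end{equation}
In particular $W_n\to Z$ in distribution. By Lemma \ref{expansion}, $V_n=\kappa_nW_n+\rho_n$ on $\Omega$, where
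\[
\kappa_n=\frac1{\beta_1}\sqrt{\frac n{n'}}\to1,\qquad
\|\rho_n\|_{\psi_1,\Omega}\lesssim\frac{a^2\|u\|}{\sigma_0}\,\frac{\sqrt{n\mathfrak r_n}}{m_n}\to0 .
\]
As $\PP(\Omega^c)\to0$, it follows that $V_n\to Z$ in distribution. The distribution functions converge uniformly because $\Phi$ is continuous. This is the first claim.

We always have $|V_n|\le3\|u\|\sqrt n/\sigma_0$. Thus, for each fixed $s>0$, \eqref{good} gives
\[
\E e^{s|V_n|}\le\E e^{2s\kappa_n|W_n|}+\E_\Omega e^{2s|\rho_n|}
+3\exp\bigl(3s\|u\|\sqrt n/\sigma_0-c_0\tau^2m_n\bigr).
\]
For large $n$, the first term is bounded by \eqref{mgf}, and the second is at most $2$ by \eqref{psi}. The third tends to $0$, since $\sqrt n\le\sqrt{n\mathfrak r_n}=o(m_n)$. Taking $s=2c_2$ shows that $\E\ell^2(V_n)$ is bounded. So $\ell(V_n)$ is uniformly integrable. It converges in distribution to $\ell(Z)$, and therefore $\E\ell(V_n)\to\E\ell(Z)$.
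\end{proof}

\section{Proof of Theorem \ref{lower}}\label{seclower}

We use van Trees' inequality \cite{GL} in the following form. Consider $n$ i.i.d.\ observations from a smooth family of nondegenerate finite-dimensional Gaussian laws, indexed by $t\in[-c,c]$, with Fisher information $\mathcal I(t)$. Let $\gamma$ be a smooth function, and let $q$ be a smooth probability density with $q(\pm c)=0$ and $J=\int(q')^2/q<\infty$. Then every estimator $T_n$ satisfies
\begin{equation}\label{vt}
\int\E_t(T_n-\gamma(t))^2q(t)\,dt\ge\frac{(\int\gamma'q)^2}{n\int\mathcal Iq+J}.
\end{equation}
We take $q(t)=c^{-1}\cos^2(\frac{\pi t}{2c})$, for which $J=\pi^2/c^2$.

Let $\theta=\theta_r$, $\mu=\mu_r$, $C=C_r$ and the projections $P_j$ be those of $\Sigma_0$. For $N\ge r$, put $\Pi=\sum_{j\le N}P_j$ and
\[
v=\mu\Sigma_0C^2\Pi u,\qquad s^2=\ip vu=\mu\|\Sigma_0^{1/2}C\Pi u\|^2 .
\]
As $N\to\infty$ we have $s^2\to\sigma_r^2(\Sigma_0;u)$, so we may assume $s^2>0$. The operator $A=v\otimes\theta-\theta\otimes v$ is skew-adjoint, and $A\theta=v$ because $v\perp\theta$. Define
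\[
\Sigma_t=e^{tA}\Sigma_0e^{-tA}.
\]
These operators have the same eigenvalues as $\Sigma_0$, and $\sigma_r(\Sigma_t;u)=\sigma_r(\Sigma_0;e^{-tA}u)$ is continuous in $t$. Hence, for small $c$ and all $|t|\le c$, we have $\Sigma_t\in\mathring{\mathcal S}(\mathfrak r)$, $\|\Sigma_t-\Sigma_0\|_1\le\eta$ and $\theta_r(\Sigma_t)=e^{tA}\theta$. The target $\gamma(t)=\ip{e^{tA}\theta}{u}$ has derivative $\gamma'(0)=s^2$.

The rotations act only on the finite-dimensional space $\Pi\HH$, where $\Sigma_0$ is invertible. The components $(I-\Pi)X_i$ are independent of the $\Pi X_i$, and their law does not depend on $t$. Conditioning on them, we may apply \eqref{vt} on $\Pi\HH$. There the Fisher information is $\frac12\|\Sigma_t^{-1/2}\dot\Sigma_t\Sigma_t^{-1/2}\|_2^2$, which is constant in $t$ by orthogonal invariance. At $t=0$,
\[
\dot\Sigma_0=A\Sigma_0-\Sigma_0A=b\otimes\theta+\theta\otimes b,\qquad b=(\mu I-\Sigma_0)v=\mu\Sigma_0C\Pi u .
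\]
Since $b\perp\theta$, this gives $\mathcal I(t)=\mu^{-1}\|\Sigma_0^{-1/2}b\|^2=s^2$. Therefore
\[
\sup_{|t|\le c}\frac{n\,\E_t(T_n-\gamma(t))^2}{\sigma_r^2(\Sigma_t;u)}
\ge\frac{(\int\gamma'q)^2}{\bigl(s^2+\frac{\pi^2}{nc^2}\bigr)\max_{|t|\le c}\sigma_r^2(\Sigma_t;u)} .
\]
As $n\to\infty$ and then $c\to0$, the right side tends to $s^2/\sigma_r^2(\Sigma_0;u)$. Letting $N\to\infty$ completes the proof. \qed

\end{document}
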